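\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\EI}{\textup{\texttt{EI}}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\large\textbf{Regret of Consensus Bayesian Optimization via the Stopping Rule:\\ A Short Proof without Confidence Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experiments are costly, clients with similar design problems may wish to choose them jointly. Yue, Liu, Berahas, Johnson and Al Kontar proposed doing so through a consensus matrix. For expected improvement with a stopping threshold, they stated a cumulative regret bound of order $\sqrt{T(\log T)^{D+4}}$ after $T$ iterations in dimension $D$. We give a short, self-contained proof of their theorem. It estimates a single quantity from both sides: the gap between the best observed response and the surrogate's prediction. Gaussian noise drives the average gap to infinity, while the stopping rule keeps each gap below a multiple of the predictive standard deviation. The proof needs no confidence bound, no Lipschitz estimate and no comparison between clients. It recovers the stated constants, lowers the exponent $D+4$ to $D+1$, and allows heterogeneous clients. It also shows that the guarantee comes from termination and does not certify convergence to an optimal design.
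\end{abstract}

\section{Introduction}

Tuning a sensor or a manufacturing process takes many experiments, each of which costs time and material. Bayesian optimization (BO) aims to reduce their number. It fits a Gaussian process ($\mathcal{GP}$) to the data at hand and picks the next design by maximizing a utility, such as expected improvement (\EI). In the collaborative BO via consensus (\texttt{CBOC}) framework of \citet{yue2023}, several clients do this side by side, and each one tests a weighted average of the proposed designs.

Theorem 1 of \citet{yue2023} bounds the cumulative regret of each client. The argument given for it is long, mainly because an averaged design no longer maximizes the client's utility. This leads to our question: \textbf{How little does one need to know about the sampled designs to prove the bound?} It is enough to know that they passed the stopping test. Our contributions are as follows.

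\begin{itemize}
\item \textbf{A short and complete proof:} The theorem follows from one chain of inequalities. The two matrix estimates it uses are proved here from textbook facts.
\item \textbf{The full conclusion under fewer assumptions:} We obtain the explicit inequality, its probability and its rate. We do not assume that the clients are homogeneous, that their proposals approach each other, or that the consensus step nearly preserves the predictive variance.
\item \textbf{An account of what the bound means:} The proof shows that the stopping rule alone is responsible for the sublinear rate.
\end{itemize}

Sec.~\ref{sec:motivation} explains the idea, and Sec.~\ref{sec:lit} credits earlier work. Sec.~\ref{sec:framework} describes the model and states the theorem with a proof sketch. Sec.~\ref{sec:con} discusses its interpretation. The complete proof is in Appendices~\ref{app:proof} and~\ref{app:lemmas}.

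\section{Motivation}
\label{sec:motivation}

\citet{yue2023} split the regret at the best observed response. They control both parts with a $\mathcal{GP}$ confidence bound, and they carry the \EI\ value from the client's proposal to the consensus design through a series of Lipschitz estimates. Two difficulties remain on this route. First, it produces the sum of the predictive standard deviations at the \emph{optimal} design, whereas the information gain estimate they apply concerns the \emph{sampled} designs. Second, the consensus errors add up to order $T/(\log T)^{0.5+\epsilon}$, so the resulting inequality does not by itself give the announced rate.

We avoid both difficulties by never examining the surrogate at the optimal design. Our starting point is the following.

\textit{Observation: The best observed response is a running maximum of noisy values, so it grows without bound. The predictions stay bounded on average. Hence \EI\ can remain above a fixed threshold only while the predictive variances are large, and they cannot be large for long.}

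\section{Related Work}
\label{sec:lit}

The \EI\ utility was popularized by \citet{jones1998}, and \citet{bull2011} established its convergence rates for noiseless responses. Cumulative regret analysis through confidence bounds and information gain goes back to \citet{srinivas2010}. It was adapted to variants of \EI\ that measure improvement over a posterior mean by \citet{wang2014} and \citet{tran2022}.

Our ingredients are known, and we reprove them in the form we need. (i) \textbf{The stopping inequality:} inequality \eqref{eq:upper} below is due to \citet{nguyen2017} and reappears in Lemma 3 of \citet{yue2023}. (ii) \textbf{Sequential prediction errors:} Lemma~\ref{lem:chain}(a) is a consequence of the ridge regression identity of \citet{zhdanov2013}, whose likelihood argument we follow. Part (b) is the variance sum estimate of \citet{srinivas2010}. (iii) \textbf{Information gain:} the order in Lemma~\ref{lem:det} is also due to \citet{srinivas2010}. We derive it by splitting the kernel into a low-rank part and a small remainder, as in \citet{vakili2021} and \citet{janz2026}, using the Taylor features of \citet{cotter2011}. \citet{janz2026} give the sharp order, which we do not need.

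Two papers are closest to ours. \citet{nguyen2017} study a single client with the same utility and stopping rule, and their argument also goes through a confidence bound and the variance at the optimum. \citet{wang2025} identify the sum at the optimum as an obstacle in analyses of \EI. They also point out that one extreme noise value can push the best observation past the true optimum for good, and they suggest that \EI\ without stopping may then fail to have sublinear regret. We use that same effect, together with (i) and (ii), to prove the bound for the stopped algorithm. We are not aware of an earlier proof along these lines, or of another proof of the \texttt{CBOC} theorem.

\section{The Consensus Framework and Its Regret}
\label{sec:framework}

\subsection{Setting the Stage}

We use the model of \citet{yue2023}. Client $k\in\{1,\ldots,K\}$ seeks a maximizer $\bm{x}_k^*$ of an unknown function $f_k$ on $\mathcal{X}\subseteq\mathbb{R}^D$ and starts with two noisy observations. At iteration $t=0,1,\ldots$, it proposes a maximizer $\bm{x}_k^{(t)}$ of its utility. It then observes a noisy response at the consensus design
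\[
\bm{x}_k^{(t)\mathrm{new}}=\sum_{j=1}^K w_{kj}^{(t)}\bm{x}_j^{(t)},
\]
where $\bm{W}^{(t)}=(w_{kj}^{(t)})$ is doubly stochastic with non-negative entries.

\subsection{Surrogate, Utility and Stopping Rule}
\label{subsec:model}

Fix a client and drop the index $k$. Label its initial designs $\bm{x}_{-2},\bm{x}_{-1}$, and write $\bm{x}_t=\bm{x}_k^{(t)\mathrm{new}}$ for $t\geq0$. The responses are $y_t=f(\bm{x}_t)+\xi_t$, where $\xi_t$ is the noise. The surrogate is a zero-mean $\mathcal{GP}$ with noise variance $v^2>0$ and squared exponential kernel
\[
\mathcal{K}(\bm{x},\bm{x}')=u^2\exp\left(-\frac{\norm{\bm{x}-\bm{x}'}^2}{2\ell^2}\right),\qquad 0<u\leq1,\quad \ell>0.
\]
Its predictive mean and variance at $\bm{x}_t$, computed before $y_t$ is seen, are
\begin{equation}
\label{eq:pred}
\mu_t=\bm{k}_t^\top(\bm{G}_t+v^2\bm{I})^{-1}(y_s)_{s<t},\qquad
\sigma_t^2=u^2-\bm{k}_t^\top(\bm{G}_t+v^2\bm{I})^{-1}\bm{k}_t\in(0,1].
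\end{equation}
Here $\bm{G}_t=(\mathcal{K}(\bm{x}_r,\bm{x}_s))_{r,s<t}$ and $\bm{k}_t=(\mathcal{K}(\bm{x}_s,\bm{x}_t))_{s<t}$, with $\mu_{-2}=0$ and $\sigma_{-2}=u$. Let $y_t^*=\max_{s<t}y_s$ and $z_t=(\mu_t-y_t^*)/\sigma_t$. The expected improvement at $\bm{x}_t$ is
\[
\EI_t=\sigma_t\phi(z_t)+(\mu_t-y_t^*)\Phi(z_t),
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function.

The client stops once $\EI_t<\kappa$, for a small threshold $0<\kappa\leq1/\sqrt{2\pi}$. Thus $\EI_t\geq\kappa$ at every iteration that is carried out, which is the form in which \citet[Lemma 3]{yue2023} use the rule. Set $C=\log\frac{1}{2\pi\kappa^2}\geq 0$. The cumulative regret $R_T$ is the sum of $f(\bm{x}^*)-f(\bm{x}_t)$ over the iterations $1\leq t\leq T$ that are carried out.

\subsection{Theoretical Analysis}

We assume that the design space and the design function are bounded and that the noise is Gaussian. Appendix~\ref{app:proof} states these conditions formally and explains why they belong to the original setting.

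\begin{theorem}
\label{thm:main}
(Homogeneous or Heterogeneous Clients) Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:noise} hold, and let $\delta_1>0$. There are constants $B$ and $T_0$, independent of $T$, $\kappa$, $K$ and the matrices $\bm{W}^{(t)}$, such that with probability at least $e^{-\delta_1}$, for all $T>1$,
\begin{equation}
\label{eq:main}
R_T\leq\sqrt{\frac{2CT(\log T)^{D+1}}{\log(1+v^{-2})}}+2B\min(T,T_0).
\end{equation}
In particular, for $\epsilon>0$, $T>1$ and $\delta_1\in(0,T)$, with probability at least $(1-\frac{\delta_1}{T})^T$ we have both $R_T=\mathcal{O}(\sqrt{T(\log T)^{D+4}})$ and
\begin{equation}
\label{eq:original}
\begin{split}
R_T&\leq\sqrt{\frac{6T[(\log T)^3+1+C](\log T)^{D+1}}{\log(1+v^{-2})}}\\
&\qquad+\sqrt{\frac{2T(\log T)^{D+4}}{\log(1+v^{-2})}}+\sum_{t=1}^T\frac{A}{(\log(2+t))^{0.5+\epsilon}},
\end{split}
\end{equation}
where $A=2B(\log(2+T_0))^{0.5+\epsilon}$.
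\end{theorem}

The second assertion is the conclusion of Theorem 1 of \citet{yue2023}, with $A$ as the constant that they leave inside an $\mathcal{O}(\cdot)$. As in their statement, the threshold enters only through $C$. The constants $B$ and $T_0$ depend on $\delta_1$, $v$, $\ell$, $\mathcal{X}$ and the size of $f$.

\paragraph{Proof Sketch} Let $|f|\leq B$, and suppose the client is still running at a large iteration $T$. We show that
\begin{equation}
\label{eq:chain}
R_T\;\leq\;2BT\;\overset{\text{(I)}}{\leq}\;\sum_{t=1}^T(y_t^*-\mu_t)\;\overset{\text{(II)}}{\leq}\;\sqrt{\frac{2CT(\log T)^{D+1}}{\log(1+v^{-2})}}.
\end{equation}
\begin{itemize}
\item Inequality (I) holds because $y_t^*\to\infty$, while the mean square of the predictions is at most a constant times that of the responses.
\item Inequality (II) holds because the stopping rule gives $y_t^*-\mu_t\leq\sqrt{C}\sigma_t$, while $\sum_t\sigma_t^2=\mathcal{O}((\log T)^{D+1})$ for any designs.
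\end{itemize}

\section{Discussion and Conclusion}
\label{sec:con}

We have proved the \texttt{CBOC} regret theorem without using how the designs are chosen. This generality also limits what the theorem says. For $T\geq T_0$, the chain \eqref{eq:chain} shows that a client can still be running only if the first term of \eqref{eq:original} is at least the trivial bound $2BT$. The regret is therefore sublinear because the client stops, and the bound should not be read as evidence that its designs approach $\bm{x}^*$. This is a property of the statement, whichever proof is used.

The noise is essential to our argument, and $T_0$ can be very large when $v$ is small compared with $B$, although only its logarithm enters \eqref{eq:original}. A guarantee that explains the empirical benefit of collaboration would have to distinguish between consensus matrices. Measuring improvement over the best posterior mean, for which \citet{wang2025} prove sublinear regret for a single client without stopping, seems a natural place to start.

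\appendix
\section*{Appendix}

\section{Technical Results}
\label{app:proof}

We keep the notation of Sec.~\ref{subsec:model}.

\begin{assumption}
\label{ass:bounded}
(Boundedness) The design space $\mathcal{X}$, which contains all sampled designs, is bounded. The function $f$ may be fixed or random, and $\sup_{\mathcal{X}}|f|<\infty$ almost surely.
\end{assumption}

\begin{assumption}
\label{ass:noise}
(Gaussian Noise) The variables $\xi_{-2},\xi_{-1},\xi_0,\ldots$ are independent $\mathcal{N}(0,v^2)$.
\end{assumption}

Assumption~\ref{ass:noise} is the noise model of \citet[Sec.~4.4.1]{yue2023}. We regard the whole sequence as drawn in advance, whether or not the client uses all of it. Assumption~\ref{ass:bounded} is implicit in the results they cite. Their information gain estimate is for a bounded domain. Their confidence bound is for an element of the kernel's reproducing kernel Hilbert space or a sample path of the $\mathcal{GP}$, and both are bounded on such a domain.

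\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=1-e^{-\delta_1}$. Choose $B>0$ such that $\sup|f|\leq B$ with probability at least $1-\delta/2$, and work on this event. Each iteration then has regret at most $2B$. Suppose for now that the client carries out all iterations up to $T$. Let $T_1$ be the constant of Lemma~\ref{lem:det}.

\paragraph{Bounding the gap from below} Let $\bm{y}=(y_t)_{t=-2}^T$ and $\bm{\mu}=(\mu_t)_{t=-2}^T$. Lemma~\ref{lem:chain}(a) gives $\norm{\bm{\mu}}\leq c\norm{\bm{y}}$ with $c=1+\sqrt{1+v^{-2}}$, so $\sum_{t=1}^T\mu_t\leq c\sqrt{T}\norm{\bm{y}}$. Since $|y_t-\xi_t|\leq B$,
\begin{equation}
\label{eq:lower}
\frac1T\sum_{t=1}^T(y_t^*-\mu_t)\;\geq\;Z_T:=\frac1T\sum_{t=1}^T\max_{s<t}\xi_s-B-c\left(\frac1T\sum_{t=-2}^T(B+|\xi_t|)^2\right)^{1/2}.
\end{equation}
The variable $Z_T$ depends only on the noise and is defined for every $T$. Almost surely, $\max_{s<t}\xi_s$ increases to infinity, and hence so do its averages. The last term has a finite limit by the strong law of large numbers. Thus $Z_T\to\infty$ almost surely. We can therefore fix a deterministic integer $T_0\geq T_1$ such that, with probability at least $1-\delta/2$, we have $Z_T\geq2B$ for all $T\geq T_0$. On this event, (I) in \eqref{eq:chain} holds whenever $T\geq T_0$.

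\paragraph{Bounding the gap from above} For $1\leq t\leq T$ we have
\begin{equation}
\label{eq:upper}
y_t^*-\mu_t\leq\sqrt{C}\,\sigma_t.
\end{equation}
This is clear if $z_t\geq0$. If $z_t<0$, then $\kappa\leq\EI_t\leq\sigma_t\phi(z_t)\leq e^{-z_t^2/2}/\sqrt{2\pi}$, so $z_t^2\leq C$, which is again \eqref{eq:upper}. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:chain}(b) and~\ref{lem:det}, for $T\geq T_1$,
\[
\sum_{t=1}^T(y_t^*-\mu_t)\leq\sqrt{CT\sum_{t=1}^T\sigma_t^2}\leq\sqrt{\frac{2CT(\log T)^{D+1}}{\log(1+v^{-2})}}.
\]
This is (II).

\paragraph{Combining the bounds} The two events hold together with probability at least $1-\delta=e^{-\delta_1}$. Now let $T>1$ be arbitrary, and let $S\leq T$ be the number of iterations among $1,\ldots,T$ that are carried out. If $S<T_0$, then $R_T\leq2BS\leq2B\min(T,T_0)$. If $S\geq T_0$, then \eqref{eq:chain} holds with $S$ in place of $T$, and $R_T=R_S$ is at most the first term of \eqref{eq:main}. This proves \eqref{eq:main}, and with it the rate.

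Finally, $(1-\delta_1/T)^T\leq e^{-\delta_1}$. The first term of \eqref{eq:main} is at most the first term of \eqref{eq:original}, and each summand of \eqref{eq:original} with $t\leq T_0$ is at least $2B$. Hence \eqref{eq:main} implies \eqref{eq:original}.
\end{proof}

\paragraph{A variant of the stopping rule} One could apply the test to the client's own proposal instead of the consensus design. Suppose, as in the proof of \citet{yue2023}, that the posterior mean functions have a common Lipschitz constant $L$. Then \eqref{eq:upper}, applied at the proposal, gives $y_t^*-\mu_t\leq H:=\sqrt{C}+L\operatorname{diam}\mathcal{X}$. By \eqref{eq:lower}, $Z_T\leq H$ at every $T$ that the client reaches. Choosing $T_0$ with $H+1$ in place of $2B$ forces $S<T_0$. So the theorem also holds for this variant, with $T_0$ depending on $\kappa$ and $L$ as well.

\section{Supporting Lemmas}
\label{app:lemmas}

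Both lemmas are deterministic, so they apply however the designs were selected. Fix any $\bm{x}_{-2},\ldots,\bm{x}_T\in\mathcal{X}$. Let $n=T+3$, and let $\bm{G}$ be their $n\times n$ kernel matrix. Sums over $t$ run from $-2$ to $T$.

\begin{lemma}
\label{lem:chain}
For every $\bm{y}\in\mathbb{R}^n$, the quantities in \eqref{eq:pred} satisfy
\[
\textup{(a)}\ \ \norm{\bm{y}-\bm{\mu}}^2\leq(1+v^{-2})\norm{\bm{y}}^2,
\qquad
\textup{(b)}\ \ \sum_t\sigma_t^2\leq\frac{\log\det(\bm{I}+v^{-2}\bm{G})}{\log(1+v^{-2})}.
\]
\end{lemma}

\begin{proof}
Under the law $\mathcal{N}(\bm{0},\bm{G}+v^2\bm{I})$, coordinate $t$ given the earlier coordinates is $\mathcal{N}(\mu_t,\sigma_t^2+v^2)$. Write the joint density as the product of these conditional densities and take logarithms. For every $\bm{y}$, this gives
\[
\bm{y}^\top(\bm{G}+v^2\bm{I})^{-1}\bm{y}+\log\det(\bm{G}+v^2\bm{I})
=\sum_t\frac{(y_t-\mu_t)^2}{\sigma_t^2+v^2}+\sum_t\log(\sigma_t^2+v^2).
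\]
The logarithmic terms do not depend on $\bm{y}$, and the quadratic terms vanish at $\bm{y}=\bm{0}$. So the logarithmic terms are equal, and so are the quadratic ones.

The quadratic term on the left is at most $\norm{\bm{y}}^2/v^2$, and the one on the right is at least $\norm{\bm{y}-\bm{\mu}}^2/(1+v^2)$. This proves (a). The logarithmic terms give $\log\det(\bm{I}+v^{-2}\bm{G})=\sum_t\log(1+v^{-2}\sigma_t^2)$. By concavity, $\log(1+v^{-2}s)\geq s\log(1+v^{-2})$ for $s\in[0,1]$, which proves (b).
\end{proof}

\begin{lemma}
\label{lem:det}
There is $T_1\geq2$, depending only on $\mathcal{X}$, $\ell$ and $v$, such that $\log\det(\bm{I}+v^{-2}\bm{G})\leq2(\log T)^{D+1}$ whenever $T\geq T_1$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log n\rceil$, $\rho=\sup_{\mathcal{X}}\norm{\bm{x}}^2/\ell^2$ and $g(\bm{x})=u\,e^{-\norm{\bm{x}}^2/(2\ell^2)}$. Each term of the expansion
\[
\mathcal{K}(\bm{x},\bm{x}')=\sum_{j\geq0}g(\bm{x})g(\bm{x}')\frac{(\bm{x}^\top\bm{x}'/\ell^2)^j}{j!}
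\]
is a positive semidefinite kernel. Write $\bm{G}=\bm{P}+\bm{Q}$, where $\bm{P}$ collects the terms with $j<m$. Each column of $\bm{P}$ lists the values of $g$ times a polynomial of degree less than $m$, so $\operatorname{rank}\bm{P}\leq m^D$. With $a=\norm{\bm{x}_t}^2/\ell^2$, the inequality $j!\geq m!\,(j-m)!$ gives
\[
Q_{tt}=u^2e^{-a}\sum_{j\geq m}\frac{a^j}{j!}\leq\frac{\rho^m}{m!}.
\]
The matrices $\bm{G}$ and $\bm{Q}$ agree on the null space of $\bm{P}$. By the min--max principle, at most $m^D$ eigenvalues of $\bm{G}$ exceed $\operatorname{tr}\bm{Q}\leq n\rho^m/m!$, and none exceeds $\operatorname{tr}\bm{G}\leq n$. Using $\log(1+s)\leq s$ for the small eigenvalues, we obtain
\[
\log\det(\bm{I}+v^{-2}\bm{G})\leq m^D\log(1+nv^{-2})+\frac{n^2\rho^m}{v^2\,m!}.
\]
As $T\to\infty$, the first term is $(1+o(1))(\log T)^{D+1}$. Since $n\leq e^m$, the second is at most $(e^2\rho)^m/(v^2m!)$, which tends to zero.
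\end{proof}

\end{document}
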